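# Near-Optimal Execution of Demand-Response Contracts from a Simulator of Arbitrarily Dependent Demand

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A utility holds $S$ demand-response contracts. In each of $T$ periods it decides how many to exercise, before it sees the load. It pays the $\ell_\beta$-norm of the remaining shortfalls plus execution costs. Goyal, Iyengar and Qiu analyzed a sampling scheme for this problem under i.i.d. demand and the peak objective.**

**We allow any joint law of loads, prices and side information, accessed through a simulator that draws the next period given a history. Let $M$ bound the cost of exercising nothing. For every $\beta$, with indivisible contracts and possibly nonconvex execution costs, we compute a feasible policy whose expected cost is at most $\epsilon M$ above that of the best policy with $\lceil(1-\epsilon)S\rceil$ contracts. It makes $\exp(\mathrm{poly}(1/\epsilon))\,T^2\log(2TS)$ simulator calls per period in expectation. In the original shortfall model with nondecreasing execution costs, the benchmark may use all $S$ contracts if $\beta$ is fixed and finite, or if $\beta=\infty$ and each contract is small relative to $\epsilon M$.**

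**We also prove that $\exp(\Omega(\epsilon^{-1/10}))$ calls are necessary, already for the peak objective with large contracts and no execution cost. The algorithm extends to a class of nonconvex dynamic programs of fixed dimension whose state can only deteriorate.**

## I. INTRODUCTION

A contract spent on a moderately hot day is not available for the heat wave that may follow. The right time to interrupt customers therefore depends on what the load and weather so far reveal about the rest of the season. This dependence is also the main computational obstacle. Once the whole history matters, the dynamic program has exponentially many states.

Baldick, Kolos and Tompaidis [2] study contract execution under parametric models. Goyal, Iyengar and Qiu [1] seek a method that needs few modeling assumptions. They measure cost by an $\ell_\beta$-norm of the shortfalls and give a sample average approximation with $O(T^2\log(TS)/\epsilon^2)$ samples per period. Their analysis covers i.i.d. demand, the peak objective, and a total contract volume below the peak. They state that the method adapts to other models, including Markovian demand, and defer the details. We ask whether a guarantee polynomial in the horizon needs any assumption on the dependence at all.

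General sampling methods have bounds exponential in the number of stages (see Shapiro [3], Swamy and Shmoys [4], and Kearns, Mansour and Ng [5]). Chen and Goldberg [6] avoid this for optimal stopping, using $\exp(O(\epsilon^{-2}))T^{O(1/\epsilon)}$ calls. Their approach extends to a bounded number of exercises (see the discussion in [7]), whereas a utility may exercise contracts in a constant fraction of all periods.

Cetin, Chen and Goldberg [7] treat packing problems with general correlations by recursive gradient methods. Zhang and Jaillet [8] develop a related method for convex programs. The error in [7] is $\epsilon T$ when each period contributes order one. A peak cost is of order one in total, so one would need $\epsilon$ of order $1/T$, and the bound is again exponential. Indivisible contracts also make our problem nonconvex. Halman et al. [9] and Fu, Li and Xu [10] give approximation schemes for monotone dynamic programs without convexity, but they require independent inputs.

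### A. Our contribution

1) We give an approximation scheme for contract execution under an arbitrary process with a conditional simulator (Theorem 3). Its error is $\epsilon M$ against the optimum with $\lceil(1-\epsilon)S\rceil$ contracts, where $M$ bounds the cost of exercising nothing. The number of calls per period has the same dependence on $T$ and $S$ as the i.i.d. bound of [1]. Corollary 1 gives conditions under which the benchmark may use all $S$ contracts.

2) We obtain this from a result on *depletion programs*. These are dynamic programs of fixed dimension with monotone Lipschitz dynamics, ordered actions, and a state that can only get worse. We show that they reduce to problems with polynomially many random *reviews* in the inverse accuracy, whatever the horizon (Theorem 1). Sampling then needs to branch only at reviews (Theorem 2).

3) We show that the exponential dependence on $1/\epsilon$ in Theorem 3 is necessary (Theorem 4). The hard instances have the peak objective, large contracts and no execution cost.

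These results determine the form of the worst-case complexity. The powers of $1/\epsilon$ in the two exponents do not match, and the constants are too large for direct use.

Several tools are borrowed. A nondecreasing discrete state has bounded total transition probability, as observed in [10]. Reviews are a form of uniformization [11], and our estimator is a form of sparse sampling [5]. The lower bound uses the sum-check protocol [12] and a query argument from [13]. The main new step is Lemma 3, which discards actions that move the state too quickly and compensates by adjusting the state at reviews.

### B. Model, Notation and Assumptions

We use the following quantities.

$$\begin{aligned}
\xi_t &= \text{information revealed at the end of period } t,\\
h_t &= (\xi_1,\dots,\xi_t),\text{ the history, with } h_0 \text{ empty},\\
n_t &= \text{integer number of contracts exercised, chosen knowing } h_{t-1},\\
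y_t(n) &= \text{shortfall cost with } n \text{ contracts, a given function of } (n,h_t),\\
g_t(n) &= \text{execution cost, a given function of } (n,h_{t-1}).
\end{aligned}$$

We assume that $S\ge1$, that $y_t\ge0$ is nonincreasing in $n$, and that $g_t\ge0$ with $g_t(0)=0$. For $\beta\in[1,\infty]$, the cost is

$$C=\big\|(y_1(n_1),\dots,y_T(n_T))\big\|_\beta+\sum_{t=1}^T g_t(n_t).$$

Let $\mathrm{OPT}(s)$ be the least expected cost of a policy with $\sum_t n_t\le s$ on every path. Let $C_0$ be the random cost of exercising nothing.

The *standard form* is $y_t(n)=\alpha_t(X_t-\Gamma_t-n\delta)_+$, with load $X_t$, threshold $\Gamma_t$, contract size $\delta$ and weight $\alpha_t\ge0$. Up to a rescaling of the weights, this is the model of [1]. We allow $\alpha_t$ to depend on $h_t$. Taking $\beta=1$ and $\alpha_t$ equal to a nonnegative spot price thus gives the actual procurement cost.

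The law of $(\xi_1,\dots,\xi_T)$ is arbitrary. To avoid measurability questions we take its support to be finite. No bound depends on the size of the support. The law is accessed only through *calls*: given $h_{t-1}$, a call returns an independent draw of $\xi_t$ from its conditional law. For i.i.d. demand a call is just a demand sample. In general, calls give stronger access than a list of past seasons. Our policies make their calls at decision time.

## II. STRUCTURE OF NEAR-OPTIMAL POLICIES

A *depletion program* has a finite action set $A$ and a state $z_t\in[0,1]^d$ with $z_0=0$. The action $a_t$ is chosen before $\xi_t$ is revealed, and then

$$z_{t,i}=F_{t,i}(z_{t-1,i},a_t,h_t),\qquad i=1,\dots,d.$$

The cost is $f(z_T)\in[0,1]$, and $V$ denotes its least expected value. We require three properties.

**(D1)** Each map $z\mapsto F_{t,i}(z,a,h_t)$ is nondecreasing, 1-Lipschitz and at least $z$.

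**(D2)** The function $f$ is nondecreasing and 1-Lipschitz in each coordinate.

**(D3)** For each $t$, $i$ and $h_{t-1}$, there is a linear order on $A$ along which $F_{t,i}(z,a,h_t)$ is nondecreasing for all $z$ and $\xi_t$.

The orders may differ between coordinates. For example, exercising more contracts lowers the shortfall but uses more of the budget.

Fix an accuracy $\eta\in(0,1)$ and set

$$L=\lceil(5d/\eta)^2\rceil,\quad K=dL,\quad \theta=\frac{\eta}{45(K+1)},\quad H=\Big\lceil\frac{35d(K+1)}{\theta\eta}\Big\rceil .$$

Thus $H=O(d^7/\eta^6)$, independently of $T$ and $|A|$.

### A. Rounding the state

Let $\mathcal X=\{0,1/L,\dots,1\}^d$. Write $\omega_t=(\xi_t,U_{t,0},\dots,U_{t,d})$, where the $U_{t,i}$ are independent uniform variables on $[0,1)$, drawn after the action is chosen. For $x\in\mathcal X$, define the rounded step

$$\phi_t(x,a,\omega_t)_i=\frac1L\big\lfloor LF_{t,i}(x_i,a,h_t)+U_{t,i}\big\rfloor .$$

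It lies in $\mathcal X$, is at least $x$, and is nondecreasing in $x$. Its $i$th coordinate has mean $F_{t,i}(x_i,a,h_t)$ over $U_{t,i}$.

A *tracker* is a nonanticipating sequence in $\mathcal X$ with $x_0=0$ and $x_t\ge\phi_t(x_{t-1},a_t,\omega_t)$. It is *exact* if equality always holds. Put

$$p_t(x,a)=\frac1T+\mathbb P\big(\phi_t(x,a,\omega_t)\ne x\mid h_{t-1}\big).$$

A tracker changes at most $K$ times. Hence every policy and tracker satisfy

$$\sum_{t=1}^T\mathbb E\,p_t(x_{t-1},a_t)\le K+1. \tag{1}$$

*Lemma 1:* For every policy and tracker, $\mathbb Ef(z_T)\le\mathbb Ef(x_T)+\eta/5$. If the tracker is exact, then also $\mathbb Ef(x_T)\le\mathbb Ef(z_T)+\eta/5$.

*Proof:* Fix a coordinate, omit its index, and write $F$ for its update in period $t$. Let $\tilde x_t$ be the rounded step from $x_{t-1}$, and let $e_t=\tilde x_t-F(x_{t-1})$. Given the past, $a_t$ and $\xi_t$, the variable $e_t$ has mean zero and variance at most $(F(x_{t-1})-x_{t-1})/L$. Therefore

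$$\sum_t\mathbb Ee_t^2\le\frac1L\,\mathbb E\sum_t(\tilde x_t-x_{t-1})\le\frac1L .$$

By (D1),

$$z_t-x_t\le F(z_{t-1})-F(x_{t-1})-e_t\le(z_{t-1}-x_{t-1})_+-e_t .$$

It follows that $\mathbb E(z_t-x_t)_+^2\le\mathbb E(z_{t-1}-x_{t-1})_+^2+\mathbb Ee_t^2$. Summing over $t$ gives $\mathbb E(z_T-x_T)_+\le L^{-1/2}$. The first claim follows from (D2), because $dL^{-1/2}\le\eta/5$. For an exact tracker the same argument applies to $x_t-z_t$. ∎

### B. Menus and reviews

Each policy moves its tracker rarely. However, in every period there may be some action that would move it, so a planner that compares all actions must branch $T$ times. We therefore keep only actions that move the tracker at nearly the slowest available rate.

At the start of period $t$, with $x=x_{t-1}$, draw a *pilot* of

$$N_0=\lceil10T\ln(2T|A|/\theta)\rceil$$

independent copies of $\omega_t$ given $h_{t-1}$. Let $\hat p(a)$ be $1/T$ plus the fraction of copies for which $\phi_t(x,a,\cdot)\ne x$. The pilot is *accurate* if

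$$p_t(x,a)/2\le\hat p(a)\le2p_t(x,a)\qquad\text{for all }a\in A.$$

For one action, Bernstein's inequality gives $\mathbb P(|\hat p-p_t|>p_t/2)\le2\exp(-3N_0p_t/28)$. Since $p_t\ge1/T$, the pilot is inaccurate with probability at most $\theta/T$.

Let $a_t^\circ$ minimize $\hat p$. Define a threshold and a *menu* by

$$b_t=\hat p(a_t^\circ)/\theta,\qquad B_t=\{a:\hat p(a)\le b_t\}.$$

Period $t$ is a *review* if $\omega_t$ lies in

$$R_t=\{U_{t,0}<b_t\}\cup\{\phi_t(x,a,\omega_t)\ne x\text{ for some }a\in B_t\}.$$

Let $\mu_t$ be the probability of $R_t$ given the past and the pilot. Then

$$\mu_t\ge\min\{1,b_t\}\ge1/T. \tag{2}$$

A *restricted policy* chooses $a_t\in B_t$ after seeing the pilot. If there is no review, it sets $x_t=x_{t-1}$. If there is a review, it may choose any $x_t\ge\phi_t(x_{t-1},a_t,\omega_t)$ in $\mathcal X$. The event $R_t$ does not depend on which menu action is chosen.

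*Theorem 1:* In a depletion program, every restricted policy has $H$ or more reviews with probability at most $\eta/5$. Moreover, some restricted policy satisfies $\mathbb Ef(x_T)\le V+2\eta/5$.

The two claims follow from the next two lemmas.

*Lemma 2:* Under a restricted policy, the expected number of reviews is at most $7d(K+1)/\theta$.

*Proof:* Suppose the pilot in period $t$ is accurate. For a fixed coordinate $i$, the events $\{\phi_t(x,a,\omega_t)_i>x_i\}$, $a\in B_t$, are nested by (D3). Their union therefore has probability at most $\max_{a\in B_t}p_t(x,a)\le2b_t$. Hence

$$\mu_t\le(2d+1)b_t\le\frac{3d}{\theta}\,\hat p(a_t)\le\frac{6d}{\theta}\,p_t(x_{t-1},a_t).$$

Sum over $t$ and use (1). Inaccurate pilots add at most $\theta$. ∎

*Lemma 3:* Let $a_t^*$ be an optimal policy, taken to be a function of $h_{t-1}$, and let $x_t^*$ be its exact tracker. There is a restricted policy, driven by the same $\omega_t$, such that $x_T\le x_T^*$ with probability at least $1-9\theta(K+1)$.

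*Proof:* Play $a_t^*$ if it is on the menu, and play $a_t^\circ$ otherwise. At a review, let $x_t$ be the coordinatewise maximum of $\phi_t(x_{t-1},a_t,\omega_t)$ and $x_t^*$. Call period $t$ a *failure* if $a_t^*\notin B_t$ and $\phi_t(x_{t-1},a_t^\circ,\omega_t)\ne x_{t-1}$.

Before the first failure we have $x_t\le x_t^*$, with equality after each review. This follows by induction. If $a_t^*$ is played, monotonicity of $\phi_t$ shows that the rounded step is at most $x_t^*$. Otherwise the rounded step equals $x_{t-1}\le x_t^*$. It thus suffices to bound the probability of a failure.

Some pilot is inaccurate with probability at most $\theta$. Consider a period with an accurate pilot, no earlier failure, and $a_t^*\notin B_t$. Its conditional failure probability is at most

$$p_t(x_{t-1},a_t^\circ)\le2\hat p(a_t^\circ)=2\theta b_t .$$

Since $a_t^*$ is not on the menu,

$$b_t<\hat p(a_t^*)\le\min\{2,\;2p_t(x_{t-1},a_t^*)\}.$$

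*Case 1: $x_{t-1}=x_{t-1}^*$.* The failure probability is at most $4\theta\,p_t(x_{t-1}^*,a_t^*)$. By (1), applied to the optimal policy, these periods contribute at most $4\theta(K+1)$.

*Case 2: $x_{t-1}\ne x_{t-1}^*$.* Since $b_t\le2$, inequality (2) gives $b_t\le2\mu_t$. The failure probability is thus at most $4\theta\mu_t$. These periods therefore contribute at most $4\theta$ times the expected number of reviews that occur in them.

Consider one such review. The two trackers agreed after the preceding review, or at time zero if there was none. Our tracker has not moved since then, so $x^*$ has changed in between. There are consequently at most $K$ such reviews, and this case contributes at most $4\theta K$.

The total is at most $\theta+4\theta(K+1)+4\theta K\le9\theta(K+1)$. ∎

*Proof of Theorem 1:* The first claim follows from Lemma 2 and Markov's inequality. For the second, Lemma 3 and (D2) give $\mathbb Ef(x_T)\le\mathbb Ef(x_T^*)+\eta/5$. Lemma 1 gives $\mathbb Ef(x_T^*)\le V+\eta/5$. ∎

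## III. APPROXIMATE DYNAMIC PROGRAM FOR DEPENDENT DEMAND

Charge a restricted policy $1$ if it has $H$ or more reviews, and $f(x_T)$ otherwise. Let $J_k(h,x)$ be the least expected charge from history $h$ and tracker $x$, when $k$ more reviews would trigger the charge of $1$. Theorem 1 gives

$$J_H(h_0,0)\le V+3\eta/5. \tag{3}$$

We have $J_0\equiv1$, and $J_k(h_T,x)=f(x)$ for $k\ge1$. For $k\ge1$, backward induction yields

$$J_k(h_{t-1},x)=\mathbb E\Big[\mathbf 1_{R_t^c}\,J_k(h_t,x)+\mu_t\min_{a\in B_t}Q_k(a)\Big], \tag{4}$$

where the expectation is over the pilot and $\omega_t$, and

$$Q_k(a)=\mathbb E\Big[\min_{x'\ge\phi_t(x,a,\omega_t)}J_{k-1}(h_t,x')\ \Big|\ h_{t-1},\text{ pilot},\ R_t\Big].$$

The first term of (4) contains no decision. Unrolling it expresses $J_k(h,x)$ as the mean of the following *trial*. Simulate forward from $h$, with pilots, holding the tracker at $x$. At the first review, return $\min_aQ_k(a)$ for that period. If there is no review, return $f(x)$. The recursion thus has depth $H$, however large $T$ is.

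### A. Sample Average Approximation

Choose an integer $N$, polynomial in $d/\eta$, such that

$$\Delta:=2\sqrt{\frac{2\ln\big(2(NL+1)^d\big)}{N}}\le\frac{\eta}{40H^2}.$$

Every invocation below uses fresh randomness.

---

**Algorithm 1**

**Score**$(k,h_{t-1},x,\text{pilot})$. Draw copies of $\omega_t$ until $N$ of them, $\omega^1,\dots,\omega^N$, lie in $R_t$. For each resulting history $h^j$, compute $\hat J^j=\textbf{Value}(k-1,h^j)$. Return

$$\hat Q(a)=\frac1N\sum_{j=1}^N\ \min_{x'\ge\phi_t(x,a,\omega^j)}\hat J^j(x'),\qquad a\in B_t .$$

**Value**$(k,h)$. If $k=0$, return the constant function $1$. Otherwise, for each $x\in\mathcal X$, return the average of $N$ independent trials from $(h,x)$, with **Score** in place of $Q_k$.

**Policy.** Start with $k=H$ and $x=0$. In each period with $k\ge1$:

1. Draw the pilot and play an action $a_t\in B_t$ that minimizes **Score**.
2. Observe $\xi_t$ and draw the uniform variables.
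3. If there is a review, decrease $k$ by one. Then replace $x$ by a minimizer of $\textbf{Value}(k,h_t)$ among the points $x'\ge\phi_t(x,a_t,\omega_t)$.

Once $k=0$, play any fixed action and update $x$ by $\phi_t$.

---

### B. Analysis of the algorithm

*Theorem 2:* For every depletion program, Algorithm 1 satisfies $\mathbb Ef(z_T)\le V+\eta$. Its expected number of calls in each period is at most

$$\exp\big(O(d^8\eta^{-6}\log(2d/\eta))\big)\;T^2\log(2T|A|).$$

The same bound, multiplied by $|A|$, holds for arithmetic operations and evaluations of $F$ and $f$.

We first show that sampling errors grow only linearly with the depth.

*Lemma 4:* For every input with $k\ge1$, the outputs $\hat Q$ of **Score** and $\hat J$ of **Value** satisfy

$$\mathbb E\max_{a\in B_t}|\hat Q(a)-Q_k(a)|\le(2k-1)\Delta,\qquad \mathbb E\max_{x\in\mathcal X}|\hat J(x)-J_k(h,x)|\le2k\Delta .$$

*Proof:* We use induction on $k$, noting that **Value** is exact for $k=0$. Define $\bar Q$ like $\hat Q$, but with $J_{k-1}(h^j,\cdot)$ in place of $\hat J^j$. By induction, $\mathbb E\max_a|\hat Q(a)-\bar Q(a)|\le2(k-1)\Delta$.

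Each $\bar Q(a)$ is an average of $N$ independent $[0,1]$-valued terms with mean $Q_k(a)$. Fix the samples and a coordinate $i$. By (D3), the vectors $(\phi_t(x,a,\omega^j)_i)_{j\le N}$ form a chain as $a$ varies, so they take at most $NL+1$ values. The vector of $N$ terms therefore takes at most $(NL+1)^d$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give $\mathbb E\max_a|\bar Q(a)-Q_k(a)|\le\Delta$. This proves the first bound.

Each trial in **Value** thus lies in $[0,1]$ and has mean within $(2k-1)\Delta$ of $J_k(h,x)$. By Hoeffding's lemma, the expected largest deviation of the $|\mathcal X|=(L+1)^d$ averages from their means is at most $\sqrt{\ln(2|\mathcal X|)/(2N)}\le\Delta$. This proves the second bound. ∎

*Proof of Theorem 2:* Let $k_t$ be the counter after period $t$, and put $Y_t=J_{k_t}(h_t,x_t)$. Minimizing an estimate loses at most twice its largest error. By Lemma 4, given the pilot, the action in step 1 has expected $Q$-value within $4H\Delta$ of the minimum. Given the outcome of a review, the point chosen in step 3 likewise has expected $J$-value within $4H\Delta$ of the minimum.

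In (4), both losses are multiplied by $\mu_t$. Hence

$$\mathbb E[Y_t-Y_{t-1}]\le8H\Delta\;\mathbb P(k_{t-1}\ge1\text{ and period }t\text{ is a review}).$$

These probabilities sum to at most $H$. Since $f(x_T)\le Y_T$, Lemma 1 and (3) give

$$\mathbb Ef(z_T)\le J_H(h_0,0)+8H^2\Delta+\eta/5\le V+\eta .$$

It remains to count calls. Let $s_k$ and $c_k$ be the largest expected numbers of calls made by **Score** and **Value** at level $k$. Put $D=T(N_0+1)$. By (2), an accepted sample takes at most $T$ draws in expectation. Therefore

$$c_0=0,\qquad s_k\le N(T+c_{k-1}),\qquad c_k\le|\mathcal X|N(D+s_k).$$

Both $s_k$ and $c_k$ are thus at most $(3|\mathcal X|N^2)^kD$. A period uses one pilot, one **Score** and at most one **Value**. Substituting the parameters gives the stated bound. The remaining work is at most $|A|\,\mathrm{poly}(d,|\mathcal X|,N)$ per call. ∎

### C. Application to contract execution

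*Theorem 3:* In the model of Section I-B, let $\beta\in[1,\infty]$, $M>0$ and $\epsilon\in(0,1/2]$. There is a randomized policy that never uses more than $S$ contracts and satisfies

$$\mathbb EC\le\mathrm{OPT}\big(\lceil(1-\epsilon)S\rceil\big)+\epsilon M+\mathbb E(C_0-M)_+ .$$

Its expected number of calls in each period is at most

$$\exp\big(O(\epsilon^{-12}\log(1/\epsilon))\big)\;T^2\log(2TS),$$

with absolute constants. The same bound multiplied by $S$ holds for its computation. The term $\mathbb E(C_0-M)_+$ vanishes if $C_0\le M$ almost surely.

*Proof:* Put $\gamma=\epsilon/2$ and $S'=\lceil(1-\gamma)S\rceil$. Take $A=\{0,\dots,S\}$ and three coordinates, which record the shortfall norm, the budget used and the execution cost:

$$\begin{aligned}
w&\leftarrow\min\{1,\ \|(w,\,y_t(n)/M)\|_\beta\},\\
u&\leftarrow\min\{1,\ u+n/(S+1)\},\\
v&\leftarrow\min\{1,\ v+\gamma g_t(n)/M\}.
\end{aligned}$$

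Property (D1) is immediate. For (D3), order the actions by decreasing $n$, by increasing $n$, and by increasing $g_t(n)$, respectively. Note that $w_T=\min\{1,\|y\|_\beta/M\}$, where $y$ is the vector of shortfall costs. Define

$$\Phi=w+\Big(1+\frac1\gamma\Big)v+\frac{((S+1)u-S')_+}{S+1-S'} .$$

Since $S+1-S'>\gamma S$, the slope in $u$ is at most $2/\gamma$. Hence $f=\gamma\Phi/4$ takes values in $[0,1]$ and satisfies (D2).

The least value of $\mathbb E\Phi$ is at most $\mathrm{OPT}(S')/M+\gamma$. Indeed, if $\mathrm{OPT}(S')>M$, exercising nothing gives $\Phi\le1$. Otherwise, use an optimal policy for budget $S'$. The last term of $\Phi$ then vanishes, $w+v/\gamma\le C/M$, and $\mathbb Ev\le\gamma$. Theorem 2 with $\eta=\gamma^2/4$ therefore produces actions with

$$\mathbb E\Phi\le\mathrm{OPT}(S')/M+2\gamma .$$

Follow these actions until one of them would make $u$ or $v$ equal to $1$. This is known before acting. From that period on, exercise nothing. The resulting policy uses at most $S$ contracts.

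We compare its cost with the value of $\Phi$ on the uninterrupted run. If there is no interruption, then $C\le Mw_T+Mv_T/\gamma+(C_0-M)_+$. If there is one, then $u_T=1$ or $v_T=1$, so $\Phi\ge1+v_T/\gamma$. In that case the shortfall norm is at most $C_0$ and the execution cost is at most $Mv_T/\gamma$. In both cases,

$$C\le M\Phi+(C_0-M)_+ .$$

Take expectations and use $\mathrm{OPT}(S')\le\mathrm{OPT}(\lceil(1-\epsilon)S\rceil)$. ∎

We next give the benchmark its full budget.

*Corollary 1:* Assume the standard form, nondecreasing $g_t$, and $C_0\le M$ almost surely. Let $\epsilon\in(0,1/2]$, and suppose that one of the following holds:

- (a) $S\le2/\epsilon$;
- (b) $\beta=\infty$, and $\alpha_t\delta\le\epsilon M/2$ always;
- (c) $\beta<\infty$.

Then a feasible policy achieves $\mathbb EC\le\mathrm{OPT}(S)+\epsilon M$ with $\exp(\epsilon^{-c})\,T^2\log(2TS)$ expected calls per period. Here $c=O(1)$ in cases (a) and (b), and $c=O(\beta)$ in case (c).

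*Proof:* In case (a), apply Theorem 3 with accuracy $\epsilon/4$ and note that $\lceil(1-\epsilon/4)S\rceil=S$.

For the other cases, let $n_t$ be an optimal policy for budget $S$. We modify it to use fewer contracts, which cannot increase its execution costs. The standard form is convex in real $n$, so

$$y_t((1-\rho)n)\le y_t(n)+\rho\,y_t(0),\qquad0\le\rho\le1. \tag{5}$$

In case (b), exercise $\lfloor(1-\epsilon/4)n_t\rfloor$ contracts. By (5), the peak rises by at most $\epsilon M/4+\epsilon M/2$. Now apply Theorem 3 with accuracy $\epsilon/4$.

In case (c), put $\rho=(\epsilon/5)^\beta$ and apply Theorem 3 with accuracy $\rho^3/4$. If $S<4/\rho^3$, its benchmark is already $\mathrm{OPT}(S)$. Otherwise, modify the optimal policy as follows:

- If $n_t\ge1/\rho$, exercise $\lfloor(1-\rho)n_t\rfloor\ge(1-2\rho)n_t$ contracts.
- If $n_t<1/\rho$, exercise $n_t$ contracts, but cancel them all with probability $\rho$, independently across periods.

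Given the path, the total exercised has mean at most $(1-\rho)S$ and variance at most $S$. By Chebyshev's inequality, it exceeds $(1-\rho/2)S$ with probability at most $4/(\rho^2S)\le\rho$. Stop exercising if this is about to happen.

Stopping costs at most $\rho M$ in expectation. The first modification costs at most $2\rho M$ by (5). Cancellations cost at most

$$\mathbb E\Big(\rho\sum_ty_t(0)^\beta\Big)^{1/\beta}\le\rho^{1/\beta}M$$

by Jensen's inequality. The sum is at most $4\epsilon M/5$. Since $\rho^3/4\le\min\{\rho/2,\epsilon/5\}$, the claim follows. ∎

For the peak objective with total volume $\alpha_t\delta S\le M$, as in [1], either (a) or (b) holds. If also $\mathrm{OPT}(S)=\Omega(M)$, as in [1], the guarantee is a ratio of $1+O(\epsilon)$. For the peak objective with many large contracts, we do not know whether the reduced benchmark in Theorem 3 can be avoided.

## IV. LOWER BOUND ON THE NUMBER OF SAMPLES

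*Theorem 4:* There is a constant $c>0$ with the following property. For every sufficiently small $\epsilon$, there is a family of instances in standard form, differing only in the law of demand, with

$$\beta=\infty,\quad\alpha_t=1,\quad\Gamma_t=0,\quad g_t\equiv0,\quad\xi_t=X_t\in[0,M],\quad\delta=M,\quad T,S<1/\epsilon .$$

Any simulator-based policy with $\mathbb EC\le\mathrm{OPT}(S)+\epsilon M$ on all these instances makes at least $\exp(c\,\epsilon^{-1/10})$ calls in expectation on one of them.

Here $\lceil(1-\epsilon)S\rceil=S$, so the bound applies to the guarantee of Theorem 3. In the construction, the number of contracts used encodes the messages of a sum-check protocol, and the peak penalizes invalid messages.

### A. Construction

Fix an integer $m\ge1$ and a prime $q\in[4m,8m]$. An instance is specified by a polynomial $P$ over $\mathbb F_q$ in $m$ variables, of degree at most two in each variable.

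Number the univariate polynomials $\pi$ of degree at most two by $\iota(\pi)\in\{0,\dots,q^3-1\}$. For $j=1,\dots,m$, define

$$e_j(\pi)=\begin{cases}jq^6+\iota(\pi),&j\text{ odd},\\ jq^6+q^3\iota(\pi),&j\text{ even}.\end{cases}$$

The difference $e_j(\pi')-e_{j-1}(\pi)$ is positive. It determines the pair $(\pi,\pi')$: its residue modulo $q^3$ determines one index, and its value then determines the other. Set

$$S=(m+1)q^6,\qquad W=mS+2,\qquad M=\delta=(2m+1)W .$$

Let $r_1,\dots,r_m$ be independent and uniform in $\mathbb F_q$, identified with $\{0,\dots,q-1\}$. We define two penalties with values in $\{0,1\}$.

- Put $\kappa_1\equiv0$. For $j\ge2$, let $\kappa_j(n)=0$ exactly when $n=e_j(\pi')-e_{j-1}(\pi)$ for a pair with $\pi'(0)+\pi'(1)=\pi(r_{j-1})$.
- Let $\lambda_j(s)=0$ exactly when $s=e_j(\pi)$ for some $\pi$. For $j=m$, require in addition that $\pi(r_m)=P(r_1,\dots,r_m)$.

There are $m$ rounds. Independently of the $r_j$, draw a last round $\tau$ uniformly from $\{1,\dots,m\}$. A fair coin decides whether round $\tau$ has an *audit*. No other round has one, and all demands after round $\tau$ are zero. Each round $j\le\tau$ has three parts.

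1. A *work block* has $S+1$ periods, with demands
$$D_j(i)=(2j-1)W+(m-j+1)(S-i)+\kappa_j(i),\qquad i=0,\dots,S.$$
2. A *signal period* has demand $r_j+q$ if the round has an audit, and $r_j$ otherwise.
3. An *audit block* has $S+1$ periods. Its demands are zero if there is no audit. Otherwise they are
$$D_j'(i)=2jW+(S-i)+\lambda_j(S-i),\qquad i=0,\dots,S.$$

Thus $T=m(2S+3)$, and all demands are below $M$. Within a block, demands are nonincreasing. Every demand in a nonzero block exceeds all demands before that block. One contract removes the whole demand of one period.

### B. Analysis

Define the polynomials

$$\pi_j^*(z)=\sum_{\sigma\in\{0,1\}^{m-j}}P(r_1,\dots,r_{j-1},z,\sigma).$$

They satisfy $\pi_j^*(0)+\pi_j^*(1)=\pi_{j-1}^*(r_{j-1})$ for $j\ge2$, and $\pi_m^*(r_m)=P(r_1,\dots,r_m)$. For a given policy, let $\nu_j$ be the number of contracts used in work block $j$, and put $s_j=\nu_1+\dots+\nu_j$.

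*Lemma 5:* For every $P$, every feasible policy satisfies

$$\mathbb EC\ge\mathrm{OPT}(S)+\frac1{4m}\,\mathbb P\big(\nu_1\ne e_1(\pi_1^*)\big).$$

*Proof:* If $\tau=j$ and there is no audit, the peak is at least $D_j(\nu_j)$. If there is an audit, at most $S-s_j$ contracts remain, so the peak is at least $D_j'(S-s_j)$. Both bounds are attained by covering an initial segment of each work block and spending all remaining contracts on an initial segment of an announced audit.

Demands through work block $j$ are the same for all $\tau\ge j$ and both outcomes of the coin. Hence the joint law of $(r_1,\dots,r_j,\nu_1,\dots,\nu_j)$ is the same in all these cases. We may therefore evaluate all terms on the run with $\tau=m$, whose expectation we write as $\mathbb E'$.

Since $\sum_js_j=\sum_j(m-j+1)\nu_j$, the terms linear in $\nu$ cancel. We obtain

$$\begin{aligned}
\mathbb EC&\ge\frac1{2m}\,\mathbb E'\sum_{j=1}^m\big[D_j(\nu_j)+D_j'(S-s_j)\big]\\
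&=C^*+\frac1{2m}\,\mathbb E'\sum_{j=1}^m\big[\kappa_j(\nu_j)+\lambda_j(s_j)\big],
\end{aligned} \tag{6}$$

where $C^*$ does not depend on the policy. A policy that knows $P$ can arrange $s_j=e_j(\pi_j^*)$ for all $j$, and then every penalty vanishes. Thus $\mathrm{OPT}(S)=C^*$.

Now suppose that $\nu_1\ne e_1(\pi_1^*)$ and that all penalties vanish. Then $s_j=e_j(\pi_j)$ for polynomials $\pi_j$ with $\pi_1\ne\pi_1^*$. Because differences determine pairs, the $\pi_j$ satisfy the same identities as the $\pi_j^*$. For the largest $j$ with $\pi_j\ne\pi_j^*$, these identities force $\pi_j(r_j)=\pi_j^*(r_j)$.

For each $j$, both $s_j$ and $\pi_j^*$ are fixed before $r_j$ is revealed. Two distinct polynomials of degree at most two agree at no more than two points. So, given $\nu_1\ne e_1(\pi_1^*)$, all penalties vanish with probability at most $2m/q\le1/2$. Substituting into (6) proves the lemma. ∎

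*Proof of Theorem 4:* Draw $P$ uniformly. Consider a policy that makes at most $2^{m-2}$ calls in expectation on every instance.

Demands depend on $P$ only in audit block $m$, and only through $P(r_1,\dots,r_m)$. Each call can therefore be answered from at most one value of $P$. This includes reporting that a submitted history is impossible. Reveal these values to the policy, and let $Z\subseteq\mathbb F_q^m$ be the set of points revealed by the end of the first work block. By Markov's inequality, $|Z|<2^m$ with probability at least $3/4$.

We now follow the query argument of [13]. If $|Z|<2^m$, a dimension count gives a nonzero multilinear polynomial that vanishes on $Z$. It is nonzero at some $\sigma\in\{0,1\}^m$. Multiply it by the multilinear indicator of $\sigma$. The product $P_0$ has degree at most two in each variable, vanishes on $Z$, and has nonzero sum over $\{0,1\}^m$.

Given everything the policy has seen, including its own randomness, the law of $P$ is invariant under adding multiples of $P_0$. Hence

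$$\pi_1^*(0)+\pi_1^*(1)=\sum_{\sigma\in\{0,1\}^m}P(\sigma)$$

is conditionally uniform on $\mathbb F_q$. It follows that $\mathbb P(\nu_1=e_1(\pi_1^*))\le1/4+1/q\le1/2$. By Lemma 5, the policy exceeds $\mathrm{OPT}(S)$ by at least $1/(8m)$ on some instance.

Finally, $M=O(m^9)$. Take $m=\lfloor c'\epsilon^{-1/10}\rfloor$, with $c'$ small enough that $\epsilon M<1/(8m)$. Then $T,S\le M<1/\epsilon$, and any policy with error at most $\epsilon M$ on all instances needs more than $2^{m-2}$ expected calls on one of them. ∎
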